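# Sharp Prediction Horizons for Closure Models with Residual Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A partially known dynamical system is often closed by regressing the missing term on past states and adding Gaussian noise with the variance of the residual. This article determines what that noise guarantees when only the root-mean-square error $\epsilon$ of the regression is known. For every ergodic Lipschitz recurrence on a torus whose invariant density is bounded above and below, we find the exact worst-case order of strong convergence after each number of steps. The prediction horizon has a critical dimension. It is at least of order $\log(1/\epsilon)$ when the state, memory included, has dimension one or two. In higher dimensions it equals $\log\log(1/\epsilon)/\log\rho+\mathcal O(1)$, where $\rho$ is an explicit algebraic number that does not depend on the dynamics. A doubly logarithmic horizon can occur even for the exact conditional expectation, which then predicts worse than no closure at all. With one redundant lag and noisy training inputs, the horizon is the iterated logarithm of $1/\epsilon$. Finally, noise matched to the local size of the residual gives an error linear in $\epsilon$, in every dimension and for every measurable estimator.

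## 1. Introduction

Closure modeling replaces the unknown part of a dynamical system by a model fitted to data. Harlim, Jiang, Liang and Yang [1] formulate this task as a regression on the history of the resolved and identifiable unresolved variables. To the fitted map they add Gaussian noise whose variance is the mean squared residual. For deterministic systems, their Theorems 1 and 3 state that a regression error $\epsilon$ in $L^2$ of the invariant measure leads to a mean prediction error $\mathcal O(C^T\epsilon)$ after $T$ steps. They assume regularity of the true dynamics but none of the estimator, so that any consistent learning method is allowed.

Their proofs evaluate the regression error along the trajectory of the closure model and bound it by its norm under the invariant measure. That trajectory does not have the invariant distribution, so this step needs justification. The added noise could provide it, because noise keeps the trajectory from concentrating on small sets. We therefore ask: *for how long does noise with the variance of the residual protect a closure model from its own errors?*

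Later results on error growth use stronger hypotheses. Berry and Das [2] work with a matrix cocycle of a differentiable learned model. Habbershaw, Harlim and Liang [3] assume that the iterates of the estimator converge. In imitation learning, Simchowitz, Pfrommer and Jadbabaie [4] prove exponential lower bounds for smooth policies with state-independent noise. Positive results based on noise injection [5, 6] rely on stability of the controlled system. Arguments based on information divergences [7] need no smoothness. For the closure of [1], however, the relative entropy between the perturbed and unperturbed Gaussian steps is of order one, however small $\epsilon$ is. For diffusion samplers, an $L^2$ error is known not to control the Wasserstein error [8, 9]. Those examples use the tails of an unbounded state space. We know of no matching upper and lower bounds for closures with residual noise.

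We obtain such bounds on periodic domains. At each fixed time the noise does make the closure converge, which is false without it. Except in dimension one, the order of convergence tends to zero as $T$ grows. Hence the bound $\mathcal O(C^T\epsilon)$ does not follow from a mean-square hypothesis. From dimension three on, errors can grow doubly exponentially with high probability. These lower bounds hold for each system in our class, including systems with no positive Lyapunov exponent. We then show that a state-dependent noise amplitude restores the linear bound.

Section 2 sets up the problem and states the results for noise of constant amplitude. Section 3 treats state-dependent noise. Section 4 gives explicit examples, and Section 5 is a summary. All proofs are in the Appendices.

## 2. Closure Modeling with Residual Noise

Let the resolved variable $x_t$ take values in $\mathbb T^r=\mathbb R^r/\mathbb Z^r$. The additive formulation of [1], with memory length $m$, is

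$$x_{t+1}=\bar{\mathcal F}(x_t)+\theta_t,\qquad \theta_{t+1}=\mathcal G(x_{t-m:t},\theta_{t-m:t}),$$

where $\bar{\mathcal F}$ is known and $\mathcal G$ is learned. The identity $\theta_t=x_{t+1}-\bar{\mathcal F}(x_t)$ holds in both the true and the closure model. Eliminating $\theta$ gives a recurrence of order $n=m+2$,

$$x_{t+1}=H(z_t),\qquad z_t=(x_t,\dots,x_{t-n+1})\in\mathbb T^d,\qquad d=nr. \tag{1}$$

We also allow $n=1$, where the whole map is learned. We write $z=(z^1,\dots,z^n)$ and $\Phi(z)=(H(z),z^1,\dots,z^{n-1})$, so that $z_{t+1}=\Phi(z_t)$.

The symbol $|\cdot|$ denotes the maximum norm and the distance it induces on a torus, and $|\cdot|_2$ is the Euclidean norm. For $u\in\mathbb R^r$, $|u|_{\mathbb T}$ is the distance from $u$ to $\mathbb Z^r$.

**Assumption 1.** *The map $H$ is $L$-Lipschitz, with $L\ge1$. The map $\Phi$ has an ergodic invariant probability measure $\nu$ whose density lies between two positive constants $p_-$ and $p_+$.*

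An estimator has the form $H+e$, where $e:\mathbb T^d\to\mathbb R^r$ is measurable. Its mean squared error is $\|e\|_\nu^2=\int|e|_2^2\,d\nu$. The closure model is

$$\hat x_{t+1}=H(\hat z_t)+e(\hat z_t)+\sigma\xi_{t+1},\qquad \hat z_0=z_0\sim\nu, \tag{2}$$

where the $\xi_t$ are independent standard Gaussian vectors, independent of $z_0$. We assume

$$\|e\|_\nu\le\epsilon,\qquad \sigma=\kappa\epsilon\le1,$$

with $\kappa>0$ fixed. The calibration in [1] is the case $\|e\|_\nu=\epsilon$, $\kappa=r^{-1/2}$.

Define the prediction error $D_T=\max_{0\le t\le T}|\hat z_t-z_t|$ and the one-step perturbation $u_{t+1}=e(\hat z_t)+\sigma\xi_{t+1}$. The Lipschitz condition gives

$$D_{t+1}\le LD_t+|u_{t+1}|,\qquad |u_{t+1}|_{\mathbb T}\le(1+L)D_{t+1}. \tag{3}$$

Constants $c,C>0$ and terms $\mathcal O(1)$ may depend on the system and on the fixed parameters. They never depend on $\epsilon$ or $e$, and they depend on $T$ only where indicated.

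Without noise there is no guarantee. Suppose that the estimator rounds $H$ to a fine grid. After $n$ steps the state lies in a finite set, and on that set $e$ can be of order one at no cost in $L^2(\nu)$.

### 2.1 The order of strong convergence

Define the nondecreasing sequence

$$a_t=0\quad(t\le0),\qquad a_t=1+\frac r2\sum_{j=1}^n a_{t-j}\quad(t\ge1). \tag{4}$$

**Theorem 1.** *Let Assumption 1 hold. For all $T\ge1$ and all $e$ with $\|e\|_\nu\le\epsilon$,*

$$\mathbb E[D_T]\le C^T\epsilon^{\min\{1,\,2/a_T\}}.$$

*Conversely, for each $T$ there is $c_T>0$ such that, for every sufficiently small $\epsilon$, some $e$ with $\|e\|_\nu=\epsilon$ satisfies*

$$\mathbb E[D_T]\ge c_T\,\epsilon^{\min\{1,\,2/a_T\}}.$$

*Proof.* See Appendix A. ∎

If $d=1$, then $a_T<2$ and the order is always one. If $d\ge2$, then $a_3>2$ and $a_T\to\infty$. The linear rate is then lost by the third step. Appendix A also shows that no other constant amplitude $\sigma=\sigma(\epsilon)$ recovers it.

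The linear bound does hold under extra assumptions. If $H+e$ is $\hat L$-Lipschitz, with $\hat L\ge1$ independent of $\epsilon$, then $D_{t+1}\le\hat LD_t+|e(z_t)|+\sigma|\xi_{t+1}|$. The error is now evaluated on the true trajectory, and the usual argument applies. A uniform bound on $e$ also suffices.

### 2.2 The prediction horizon

A large mean error might come from rare events alone, so we next consider typical trajectories. Fix a failure probability $\alpha\in(0,1)$ and a tolerance $0<\delta<1/(8(1+L))$. The guaranteed prediction horizon is

$$T_\epsilon=\sup\big\{T:\ \mathbb P(D_T>\delta)\le\alpha\ \text{ whenever }\|e\|_\nu\le\epsilon\big\}.$$

Let $\rho_{n,r}$ be the unique positive solution of

$$\frac r2\sum_{j=1}^n\rho^{-j}=1. \tag{5}$$

It exceeds one exactly when $d\ge3$. As $n$ grows, it increases from $r/2$ towards $1+r/2$.

**Theorem 2.** *Let Assumption 1 hold, and let $\epsilon\to0$.*

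*(a) If $d\ge3$, then*

$$T_\epsilon=\frac{\log\log(1/\epsilon)}{\log\rho_{n,r}}+\mathcal O(1).$$

*(b) If $d\le2$, then $T_\epsilon\ge c\log(1/\epsilon)$. If, in addition, $(\Phi,\nu)$ has positive entropy and $\delta$ is small enough, then $T_\epsilon\le C\log(1/\epsilon)$.*

*Proof.* See Appendix B. ∎

The idea behind (5) is as follows. Suppose that the last $n$ outputs were rounded to grids of mesh $R_{t-1}\sigma,\dots,R_{t-n}\sigma$. The noise blurs each grid point only at scale $\sigma$, so the state lies in a set of measure about $\prod_jR_{t-j}^{-r}$. On this set the estimator can afford an error $R_t\sigma$ with $R_t^2\approx\prod_jR_{t-j}^r$. It can spend this error on rounding to a coarser grid. Thus $\log R_t$ obeys a linear recurrence with characteristic equation (5). The threshold $d=2$ agrees with the familiar critical role of $L^d$ drifts for diffusions [10].

The rounding estimators are discontinuous, but this is inessential. Fix $\epsilon$ and $T$, and let $e_i\to e$ almost everywhere. The densities of $(z_0,\hat x_1,\dots,\hat x_T)$ then converge almost everywhere, hence in $L^1$ by Scheffé's lemma. Therefore Theorems 1 and 2 remain true if $e$ is restricted to any dense linear subspace of $L^2(\nu)$, such as the trigonometric polynomials.

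### 2.3 Exact conditional expectations

The same failure can occur with no estimation error. Let $H$ now play the role of a truncated model, and let the truth contain a small unresolved forcing:

$$X_{t+1}=H(Z_t)+W_{t+1},\qquad Z_t=(X_t,\dots,X_{t-n+1}),\qquad W_{t+1}\in\mathbb R^r. \tag{6}$$

The ideal closure is (2), with $e(z)=\mathbb E[W_{t+1}\mid Z_t=z]$ and $r\sigma^2=\mathbb E|W_{t+1}-e(Z_t)|_2^2$. All models start from $Z_0$.

**Theorem 3.** *Let Assumption 1 hold with $\nu$ equal to Lebesgue measure, and let $(n-1)r\ge3$. For every sufficiently small $\epsilon$ there is a stationary Markov chain (6), with $Z_t\sim\nu$ and residual variance $r\sigma^2=\epsilon^2$, that has the following properties.*

*(a) The truncated model (1) satisfies $\mathbb E\big[\max_{t\le T}|x_t-X_t|\big]\le C^T\epsilon$ for all $T\ge1$.*

*(b) The ideal closure satisfies $\mathbb P\big(\max_{t\le T}|\hat x_t-X_t|>\delta/2\big)>\alpha$ for some*

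$$T\le\frac{\log\log(1/\epsilon)}{\log\rho_{n-1,r}}+\mathcal O(1).$$

*Proof.* See Appendix C. ∎

Here ignoring the missing term gives accurate predictions for $c\log(1/\epsilon)$ steps, while the ideal closure fails within $\mathcal O(\log\log(1/\epsilon))$ steps. More data cannot help. Neither can more memory, since the chain is Markov. The forcing in this example depends on $\epsilon$ and varies on fine scales.

### 2.4 Redundant memory

In practice the memory is often longer than necessary. Then $\nu$ is singular, and the loss places no constraint on the estimator off its support. This difficulty is well known [4, 11]. A common remedy is to perturb the training data, as in the Kuramoto–Sivashinsky experiment of [1] and in [12]. We analyze perturbations at the scale $\sigma$ of the residual.

Let $\zeta$ be an independent standard Gaussian vector in $\mathbb R^d$, and let $\nu_\sigma$ be the law of $z_0+\sigma\zeta$. Define $\tilde T_\epsilon$ in the same way as $T_\epsilon$, but with the constraint $\|e\|_{\nu_\sigma}\le\epsilon$ and the initial state $\hat z_0=z_0+\sigma\zeta$. The iterated logarithm $\log^*y$ is the least $k\ge0$ with $\exp^{\circ k}(1)\ge y$.

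**Theorem 4.** *Let $H$ be $L$-Lipschitz, and let $\nu$ be any $\Phi$-invariant probability measure. Then $\tilde T_\epsilon\ge\log^*(1/\epsilon)-\mathcal O(1)$. If $n\ge2$ and $H$ does not depend on its oldest argument $z^n$, then*

$$\tilde T_\epsilon=\log^*(1/\epsilon)+\mathcal O(1).$$

*Proof.* See Appendix D. ∎

Noisy training therefore gives convergence in probability at every fixed time, even on a fractal attractor. With one redundant lag, however, the error can grow like a tower of exponentials.

## 3. Closure Modeling with State-Dependent Noise

In the constructions above, the error is much larger than the noise on a small set. This suggests matching the noise to the error locally:

$$\hat x_{t+1}=H(\hat z_t)+e(\hat z_t)+s(\hat z_t)\,\xi_{t+1},\qquad \hat z_0=z_0\sim\nu. \tag{7}$$

Gaussian closures with a learned local variance are already used in ocean modeling [13]. The next result gives them a guarantee that needs no regularity of $e$ or $s$.

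**Theorem 5.** *Let Assumption 1 hold. Let $e$ and $s\ge0$ be measurable, with $|e(z)|_2\le Ks(z)$ for all $z$ and $\|s\|_\nu\le\epsilon$. Then the solution of (7) satisfies*

$$\mathbb E[D_T]\le C^T\epsilon\qquad\text{for all }T\ge1,$$

*where $C$ depends only on $r$, $L$, $K$ and $p_+/p_-$.*

*Proof.* See Appendix E. ∎

The proof dominates the transition operator by a maximal function. Maximal functions also appear in the stability theory of flows [14], where they are applied to the gradient of the vector field. Our proof does not use the delay structure of $\Phi$. It therefore covers any Lipschitz pair of resolved and unresolved maps on a product of tori whose invariant density is bounded above and below.

For deterministic dynamics, the hypothesis holds when the residual variance of [1] is conditioned on the state, that is, when $rs^2=|e|_2^2$. Any pointwise error bound can also serve as $s$, with $\epsilon$ its $L^2$ norm. An example is the power function bound for kernel interpolation [15]. For the chain in Theorem 3, the exact conditional variance satisfies the hypothesis, so using it repairs the ideal closure (Appendix C).

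## 4. Examples

The table lists the orders given by Theorem 1.

| $(n,r)$ | $T=2$ | $T=3$ | $T=4$ | $T=5$ | $\rho_{n,r}$ |
|---|---|---|---|---|---|
| $(2,1)$ | $1$ | $8/9$ | $16/23$ | $32/57$ | $1$ |
| $(3,1)$ | $1$ | $8/9$ | $16/27$ | $32/73$ | $\approx1.234$ |
| $(2,2)$ | $1$ | $1/2$ | $2/7$ | $1/6$ | $(1+\sqrt5)/2$ |

### 4.1 Skew shifts

Let $x_{t+1}=x_t+\theta_t$ and $\theta_{t+1}=\theta_t+\omega$ on $\mathbb T^2$, with $\omega$ irrational. This system is Lipschitz and uniquely ergodic [16], and its unresolved variable is fully identifiable. It is thus a periodic instance of the setting of [1, Theorem 1]. After three closure steps, the worst mean error is of order $\epsilon^{8/9}$.

The next skew shift, $x_{t+1}=3x_t-3x_{t-1}+x_{t-2}+\omega$, is also uniquely ergodic. Its Lyapunov exponents all vanish, yet its horizon is only $\log\log(1/\epsilon)/\log\rho_{3,1}+\mathcal O(1)$.

### 4.2 The cat map

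The system $x_{t+1}=x_t+\theta_t$, $\theta_{t+1}=x_t+2\theta_t$ is equivalent to $x_{t+1}=3x_t-x_{t-1}$. It is mixing and has positive entropy. For small $\delta$, its horizon is of order $\log(1/\epsilon)$.

Now take two uncoupled copies and learn them with one estimator. The largest Lyapunov exponent is unchanged, but

$$T_\epsilon=\frac{\log\log(1/\epsilon)}{\log\frac{1+\sqrt5}2}+\mathcal O(1).$$

For one copy with one extra lag and noisy training, the horizon is $\log^*(1/\epsilon)+\mathcal O(1)$.

## 5. Summary

Under Assumption 1, noise with the variance of the residual turns mean-square consistency into convergence of the closure model at each fixed time. We determined the exact order of this convergence. From dimension three on, we also determined the prediction horizon up to a bounded number of steps. An error linear in $\epsilon$ is recovered when the noise amplitude dominates the local error.

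These are asymptotic worst-case results on periodic domains. They do not say that a particular training algorithm produces the estimators constructed here. They also do not concern stochastic systems with noise of order one, the subject of [1, Theorem 2]. Two questions remain open: which constant replaces $\rho_{n,r}$ when the missing term does not enter additively, and whether the pointwise condition of Theorem 5 can be weakened to one that can be tested on validation data.

## Appendix A. Proof of Theorem 1

Given numbers $B_t\ge1$ for $t\ge1$, put $B_t=1$ for $t\le0$ and define

$$G_t=\{|\hat x_i-x_i|\le B_i\sigma\ \text{ for }1\le i\le t\}.$$

The first lemma says that a trajectory which stays near the truth cannot concentrate much. Gaussian smoothing is used for a related purpose in [5]. The decomposition by first exit in the second lemma is standard; compare [17].

**Lemma 1.** *For all $t\ge0$ and all Borel sets $E\subset\mathbb T^d$,*

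$$\mathbb P(G_t,\ \hat z_t\in E)\le C\,\nu(E)\prod_{j=1}^nB_{t+1-j}^r .$$

*Proof.* A Gaussian of standard deviation $\sigma\le1$, wrapped on the circle, has density at most $1+(\sqrt{2\pi}\sigma)^{-1}\le2/\sigma$. Let $k=\min\{t,n\}$. Given $z_0$, the first $k$ entries of $\hat z_t$ therefore have joint density at most $(2/\sigma)^{rk}$. The other entries equal those of $z_t$. Since $z_t\sim\nu$, the probability is at most

$$(2/\sigma)^{rk}\iint\mathbf 1_E(y^1,\dots,y^k,z^{k+1},\dots,z^n)\prod_{j\le k}\mathbf 1\{|y^j-z^j|\le B_{t+1-j}\sigma\}\,dy\,d\nu(z).$$

Use $d\nu\le p_+dz$ and integrate over $z^1,\dots,z^k$. This gives the claim with $C=4^dp_+/p_-$. ∎

**Lemma 2.** *If $B_{t+1}\ge2LB_t$ for all $t\ge1$, then*

$$\mathbb P(D_T>B_T\sigma)\le\sum_{t=1}^T\Big[\mathbb P(|\xi_1|>B_t/4)+C\,\nu(|e|>B_t\sigma/4)\prod_{j=1}^nB_{t-j}^r\Big]. \tag{8}$$

*Proof.* The event on the left is contained in $\bigcup_{t\le T}(G_{t-1}\setminus G_t)$. On $G_{t-1}$ we have $LD_{t-1}\le B_t\sigma/2$; for $t=1$ this holds because $D_0=0$. By (3), failure of $G_t$ then requires $|\xi_t|>B_t/4$ or $|e(\hat z_{t-1})|>B_t\sigma/4$. Apply Lemma 1 to the second event. ∎

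**Upper bound.** For $R\ge1$, take $B_t=4(2L)^tR^{a_t}$. By (4), $\prod_jB_{t-j}^r\le C^tR^{2a_t-2}$. Put $Y=\big(D_T/(4(2L)^T\sigma)\big)^{1/a_T}$. Lemma 2 gives

$$\mathbb P(Y>R)\le\sum_{t=1}^T\Big[\mathbb P(|\xi_1|>R)+C^tR^{2a_t-2}\,\nu(|e|>\sigma R^{a_t})\Big].$$

For $a\ge1$, the substitution $y=R^a$ shows that

$$\int_0^\infty2R^{2a-1}\,\nu(|e|>\sigma R^a)\,dR=\frac1{a\sigma^2}\int|e|^2d\nu\le\kappa^{-2}.$$

Hence $\mathbb E[Y^2]\le1+\int_1^\infty2R\,\mathbb P(Y>R)\,dR\le C^T$. Since $a_T\ge1$, this yields

$$\mathbb E\big[D_T^{2/a_T}\big]\le C^T\epsilon^{2/a_T}.$$

If $a_T\le2$, conclude by Jensen's inequality. If $a_T>2$, use $D_T\le D_T^{2/a_T}$, which holds because $D_T\le1$.

**Lower bound.** For every $e$, the bound on the wrapped Gaussian density gives $\mathbb P(D_1\le\sigma/8)\le1/2$. Thus $\mathbb E[D_T]\ge\sigma/16$, which settles the case $a_T\le2$. Assume from now on that $a_T>2$, so that $d\ge2$. Constants may now depend on $T$.

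We use the following notation here and in Appendix B. For a mesh $h_k\le1/2$ that is a power of two, let $\Gamma_k=h_k\mathbb Z^r/\mathbb Z^r$. Let $Q_k(x)\in\mathbb R^r$ be the displacement that rounds each coordinate of $x$ to the nearest multiple of $h_k$, with a fixed rule for ties. Then $x+Q_k(x)\in\Gamma_k$ and $|Q_k|\le h_k/2$. Let $\mathbf v=(1,0,\dots,0)\in\mathbb R^r$.

*Step 1: scales.* Let $\eta\in(0,1/4)$ be a constant to be chosen. Define $R$ by $\sigma R^{a_T}=\eta$, and put $q=\eta^2R^{-2}$. For $1-n\le k\le T-1$, let $h_k$ be the power of two in $[\sigma R^{a_k},2\sigma R^{a_k})$. For small $\epsilon$,

$$\prod_{j=1}^n(\sigma R^{a_{T-j}})^r=\sigma^dR^{2a_T-2}=\sigma^{d-2}q\le q\le2^{-d}.$$

We can therefore choose $b_j\in[\sigma R^{a_{T-j}},1/2]$ with $\prod_jb_j^r=q$. For $\lambda\ge1$ and $0\le k\le T-1$, set

$$V_k(\lambda)=\Phi^{-(T-1-k)}\{z:\ |z^j|\le\lambda b_j\ \text{ for all }j\}.$$

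By invariance, $p_-q\le\nu(V_k(\lambda))\le p_+(2\lambda)^dq$.

These sets are stable under small perturbations:

$$z\in V_k(\lambda)\ \text{ and }\ |y^j-z^j|\le\Lambda h_{k+1-j}\text{ for all }j\quad\Longrightarrow\quad y\in V_k(\lambda+2\Lambda L^T). \tag{9}$$

To see this, run (1) from $z$ and from $y$, starting at time $k$. Since $h_t$ is nondecreasing, the two values at any time $k+1-n\le t\le T-1$ differ by at most $\Lambda L^Th_t$. Finally, $h_{T-j}\le2b_j$.

*Step 2: the estimator.* Let $\lambda_k=1+4kL^T$ and

$$S_k=\{z\in V_k(\lambda_k):\ \operatorname{dist}(z^j,\Gamma_{k+1-j})\le\sigma\ \text{ for }1\le j\le\min\{k,n\}\}.$$

Partition $\mathbb T^d$ into the product cells centered at the points of $\Gamma_k\times\dots\times\Gamma_{k+1-n}$. By (9), every cell that meets $S_k$ lies in $V_k(\lambda_k+2L^T)$. The set $S_k$ occupies at most a fraction $2^d\prod_jR^{-ra_{k+1-j}}=2^dR^{2-2a_{k+1}}$ of each cell. Hence

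$$\nu(S_k)\le C\eta^2R^{-2a_{k+1}},$$

with $C$ independent of $\eta$.

Define the level $\ell(z)$ as the largest $k$ with $z\in S_k$, and put $\ell(z)=-1$ if there is none. Set

$$e(z)=Q_{\ell(z)+1}(H(z))\ \text{ if }0\le\ell(z)<T-1,\qquad e(z)=\eta\mathbf v\ \text{ if }\ell(z)=T-1.$$

In both cases $|e|\le\sigma R^{a_{\ell+1}}$, so $\int_{\ell\ge0}|e|_2^2\,d\nu\le C\eta^2\sigma^2$. Fix $\eta$, independently of $\epsilon$, so that this is at most $\epsilon^2$. For small $\epsilon$ the set $\{\ell=-1\}$ has positive measure. On it, let $e$ be a constant that makes $\|e\|_\nu=\epsilon$.

*Step 3: the trajectory.* Suppose that $\ell(\hat z_t)=k$ with $0\le k<T-1$, and that $|\xi_{t+1}|\le1$. Then $\hat z_{t+1}$ differs from $\Phi(\hat z_t)\in V_{k+1}(\lambda_k)$ only in its first entry, and by at most $2h_{k+1}$. By (9), $\hat z_{t+1}\in V_{k+1}(\lambda_{k+1})$. Its first entry is within $\sigma$ of $\Gamma_{k+1}$, and its other entries inherit the required grid conditions from $\hat z_t$. Thus $\hat z_{t+1}\in S_{k+1}$, and the level strictly increases.

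The event $\{z_0\in S_0,\ |\xi_t|\le1\text{ for all }t\le T\}$ has probability at least $cq$. On it, level $T-1$ is reached at some time $t\le T-1$. Then $|u_{t+1}|_{\mathbb T}\ge\eta-\sigma\ge\eta/2$, and (3) gives $D_T\ge\eta/(2+2L)$. Since $q=\eta^2(\sigma/\eta)^{2/a_T}$, the lower bound follows. ∎

Step 3 remains valid if the actual noise amplitude is smaller than the $\sigma$ used in the construction. On the other hand, any amplitude $\sigma$ gives $\mathbb E[D_1]\ge\min\{\sigma,1\}/16$, so a linear rate requires $\sigma=\mathcal O(\epsilon)$. Hence no constant amplitude gives a linear rate when $a_T>2$.

## Appendix B. Proof of Theorem 2

**Lower bound on the horizon for $d\ge3$.** Let $\rho=\rho_{n,r}$, fix $\gamma\in(1,\rho)$, and put $c_0=r\sum_{j\le n}\gamma^{-j}-2>0$. The numbers $\beta_t=\rho^{t+n}-\gamma^{t+n}$ are nonnegative for $t\ge-n$. For $t\ge1$ they satisfy

$$\beta_{t+1}-\beta_t\ge\rho-\gamma,\qquad r\sum_{j=1}^n\beta_{t-j}-2\beta_t=-c_0\gamma^{t+n}.$$

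For large $A$, Lemma 2 applies with $B_t=\exp(A\beta_t)$, $t\ge1$. By Chebyshev's inequality, the right side of (8) is at most

$$C\sum_{t\ge1}\big[\exp(-2A\beta_t)+\exp(-c_0A\gamma^{t+n})\big].$$

Fix $A$ so that this is at most $\alpha$. Then $T_\epsilon\ge T$ whenever $A\rho^{T+n}\le\log(\delta/\sigma)$, as required.

**Upper bound on the horizon for $d\ge3$.** This is the case $N=n$ of the next lemma. The case $N=n-1$ is used in Appendix C.

**Lemma 3.** *Let $1\le N\le n$ with $Nr\ge3$, and let $\alpha\in(0,1)$. For every sufficiently small $\epsilon$ there is $e$ with $\|e\|_\nu^2\le\epsilon^2/2$ such that $\mathbb P(D_T>\delta)>\alpha$ for some*

$$T\le\frac{\log\log(1/\epsilon)}{\log\rho_{N,r}}+\mathcal O(1).$$

*Proof. Step 1: scales.* Let $\rho=\rho_{N,r}$ and fix $\gamma\in(1,\rho)$. Put $c_0=r\sum_{j\le N}\gamma^{-j}-2>0$ and $\vartheta=c_0/(2c_0+4)$. For $A\ge1$ and $k\ge1$, define

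$$R_k=\exp\big(A(\rho^k+\gamma^k)\big),\qquad w_k=\exp(\vartheta A\gamma^k).$$

By the definitions of $\rho$ and $\vartheta$, for $k\ge N$,

$$R_{k+1}^2\prod_{j=1}^N\Big(\frac{w_{k+1-j}}{R_{k+1-j}}\Big)^r=\exp\big(-c_0A\gamma^{k+1}/2\big). \tag{10}$$

Let $J$ be the largest $k$ with $R_k\sigma\le1/4$. Then $\rho^J\le\log(1/\sigma)$, and $J\ge N$ for small $\epsilon$. For $1\le k\le J$, let $h_k$ be the power of two in $[R_k\sigma,2R_k\sigma)$, so that $\Gamma_1\supset\dots\supset\Gamma_J$. Put $h_{J+1}=1/2$. Then $h_k\le2R_k\sigma$ for all $k\le J+1$.

*Step 2: the estimator.* For $\eta>0$, define

$$S_k=\{z:\ |z^1-(\Phi^k(0))^1|\le2L^N\eta\},\qquad 0\le k<N,$$

$$S_k=\{z:\ \operatorname{dist}(z^j,\Gamma_{k+1-j})\le w_{k+1-j}\sigma\ \text{ for }1\le j\le N\},\qquad N\le k\le J.$$

Define the level $\ell$ from these sets as in Appendix A. It depends only on $z^1,\dots,z^N$. Set

$$e(z)=\begin{cases}0,&\ell(z)=-1,\\ Q_{\ell(z)+1}(H(z)),&0\le\ell(z)<J,\\ \mathbf v/4,&\ell(z)=J.\end{cases}$$

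Then $|e|\le h_{\ell+1}/2$ wherever $\ell\ge0$.

For $k<N$ we have $\nu(S_k)\le C\eta^r$. For $k\ge N$ we have $\nu(S_k)\le p_+\prod_{j\le N}(2w_{k+1-j}/R_{k+1-j})^r$. By (10),

$$\|e\|_\nu^2\le\frac r4\sum_{k=0}^Jh_{k+1}^2\,\nu(S_k)\le C\sigma^2\Big[R_N^2\eta^r+\sum_{k\ge N}\exp\big(-c_0A\gamma^{k+1}/2\big)\Big]. \tag{11}$$

Let $\beta=(1-\alpha)/5$. Choose $A$ large and then $\eta$ small, both independent of $\epsilon$, so that the right side of (11) is at most $\epsilon^2/2$ and $r\sum_kw_k^{-2}\le\beta$.

*Step 3: the trajectory.* Let $t_0$ be the first time at which the true orbit satisfies $|z_{t_0}|\le\eta$. By ergodicity, $t_0$ is almost surely finite. It is independent of the noise, and its law does not depend on $\epsilon$. Choose $T_0$ with $\mathbb P(t_0>T_0)\le\beta$, and let $T=T_0+J+1$.

For small $\epsilon$, each of the following events fails with probability at most $\beta$:

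1. $t_0\le T_0$;
2. $D_{T_0+N}\le\eta$;
3. $|\xi_{t_0+k}|\le w_k$ for all $k\ge1$;
4. $\sigma|\xi_t|\le1/8$ for all $t\le T$.

For the second event this follows from the upper bound of Theorem 1. For the last two it follows from Chebyshev's inequality. We work on the intersection, which has probability greater than $\alpha$.

We claim that $\ell(\hat z_{t_0+k})=J$ for some $0\le k\le J$. Suppose not. We show by induction that $\hat z_{t_0+k}\in S_k$ for all $k\le J$, which is a contradiction at $k=J$.

For $k<N$, this follows from event 2 and the bound $|z_{t_0+k}-\Phi^k(0)|\le L^N\eta$. Next, if $\hat z_{t_0+i}\in S_i$, then its level satisfies $i\le\ell<J$. The estimator therefore outputs a point of $\Gamma_{\ell+1}\subset\Gamma_{i+1}$, and event 3 gives

$$\operatorname{dist}(\hat x_{t_0+i+1},\Gamma_{i+1})\le w_{i+1}\sigma .$$

For $k\ge N$, these inequalities with $i=k-1,\dots,k-N$ say exactly that $\hat z_{t_0+k}\in S_k$. This proves the claim.

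At the step after level $J$ is reached, event 4 gives $|u|_{\mathbb T}\ge1/8$. By (3), $D_T\ge1/(8(1+L))>\delta$. ∎

Step 3 uses the values of $e$ on $\{\ell=-1\}$ only through the bound $\|e\|_\nu\le\epsilon$. This set has positive measure when $A$ is large and $\eta$ is small. As in Appendix A, one can therefore also arrange that $\|e\|_\nu=\epsilon$.

**Lower bound on the horizon for $d\le2$.** Take $B_t=A^t$ with $A\ge2L$. Then $\prod_jB_{t-j}^r\le A^{2t-2}$. Applying Chebyshev's inequality to each term of (8) would lose a factor $T$. Instead we use

$$\sum_{t\ge1}A^{2t}\,\mathbf 1\{y>A^t\}\le2y^2$$

with $y=4|e|/\sigma$, and integrate against $\nu$. The right side of (8) is then at most $C/A^2$, uniformly in $T$. Fix $A$ so that this is at most $\alpha$. Then $T_\epsilon\ge\lfloor\log(\delta/\sigma)/\log A\rfloor$.

**Upper bound on the horizon for positive entropy.** Let

$$\mathcal B_T(z,\delta)=\{y:\ |\Phi^t(y)-\Phi^t(z)|\le\delta\text{ for }0\le t\le T\}.$$

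The Brin–Katok theorem [18] concerns a continuous map of a compact metric space with a nonatomic ergodic invariant measure of finite entropy $h$. It states that

$$\lim_{\delta\to0}\liminf_{T\to\infty}-\frac1T\log\nu(\mathcal B_T(z,\delta))=h\qquad\text{for }\nu\text{-almost every }z.$$

Here $h$ is finite because $\Phi$ is Lipschitz. If $h>0$ and $\delta$ is small, there is consequently a set $E$ with $\nu(E)>(1+\alpha)/2$ and a time $T_0$ such that $\nu(\mathcal B_T(z,2\delta))\le\exp(-hT/2)$ for all $z\in E$ and $T\ge T_0$.

The law of $(z_n,\hat z_n)$ is at most $(2/\sigma)^d$ times the product of $\nu$ and Lebesgue measure. Fixing $\hat z_n$ and the later noise determines the closure trajectory from time $n$ on. The points $z_n\in E$ whose orbits stay within $\delta$ of this trajectory for $T$ steps all lie in a single set $\mathcal B_T(z,2\delta)$ with $z\in E$. Therefore

$$\mathbb P(D_{n+T}\le\delta)\le1-\nu(E)+(2/\sigma)^d\exp(-hT/2).$$

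The right side is less than $1-\alpha$ once $T\ge C\log(1/\epsilon)$. ∎

## Appendix C. Proof of Theorem 3

Apply the construction of Lemma 3 with $N=n-1$, with $\kappa=r^{-1/2}$, and with $(1+\alpha)/2$ in place of $\alpha$. Put $h_0=0$. Let $U_t$ be uniform on $[-1/2,1/2]^r$ and let $\xi_t'$ be standard Gaussian, all independent of each other, of $Z_0\sim\nu$ and of the closure noise. Define

$$W_{t+1}=e(Z_t)+h_{\ell(Z_t)+1}U_{t+1}+\sigma'\xi'_{t+1}.$$

The conditional mean of $W_{t+1}$ given the whole past is $e(Z_t)$.

We check stationarity. Suppose that $Z_t$ is uniform. Since $\Phi$ preserves Lebesgue measure, $H(Z_t)$ is uniform and independent of $(Z_t^1,\dots,Z_t^{n-1})$. Condition on these $n-1$ entries, which determine $\ell$.

- If $0\le\ell<J$, adding $e+h_{\ell+1}U_{t+1}$ replaces $H(Z_t)$ by a uniform point of its grid cell.
- If $\ell\in\{-1,J\}$, it adds an independent vector.

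Both operations preserve the uniform law, and so does adding $\sigma'\xi'_{t+1}$. Hence $Z_{t+1}$ is uniform.

The conditional covariance of $W_{t+1}$ is $s(Z_t)^2I$, where $s^2=h_{\ell+1}^2/12+\sigma'^2$. By (11), $r\int h_{\ell+1}^2/12\,d\nu\le\epsilon^2/6$. We can therefore choose $\sigma'>0$ so that $r\|s\|_\nu^2=\epsilon^2$. The ideal closure is then exactly the model of Lemma 3.

By stationarity, $\mathbb E|W_t|\le(\|e\|_\nu^2+\epsilon^2)^{1/2}\le2\epsilon$. The Lipschitz condition gives

$$\mathbb E\Big[\max_{t\le T}|x_t-X_t|\Big]\le\sum_{t=1}^TL^{T-t}\,\mathbb E|W_t|\le2TL^T\epsilon,$$

which proves (a).

At the time $T=\mathcal O(\log\log(1/\epsilon))$ given by Lemma 3, this bound tends to zero. At the same time, $\max_{t\le T}|\hat x_t-x_t|>\delta$ with probability greater than $(1+\alpha)/2$. Markov's inequality and the triangle inequality give (b). ∎

In this example $|e|_2\le\sqrt{3r}\,s$. By Theorem 5 and part (a), the closure (7) with the exact conditional variance satisfies $\mathbb E[\max_{t\le T}|\hat x_t-X_t|]\le C^T\epsilon$.

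## Appendix D. Proof of Theorem 4

**Lower bound on the horizon.** Every entry of $\hat z_t$, including the initial entries, now carries its own Gaussian noise. Given $z_0$, the density of $\hat z_t$ is thus at most $(2/\sigma)^d$. The wrapped Gaussian density with center $z_t$ and covariance $\sigma^2I$ is at least $(2\pi\sigma^2)^{-d/2}\exp(-dB^2/2)$ within distance $B\sigma$ of $z_t$. Comparing the two densities and averaging over $z_t\sim\nu$ gives

$$\mathbb P(D_t\le B\sigma,\ \hat z_t\in E)\le(8\pi)^{d/2}\exp(dB^2/2)\,\nu_\sigma(E).$$

Let $B_0=A$ and $B_{t+1}=\exp(dB_t^2)$. For large $A$ we have $B_{t+1}\ge2LB_t$. The argument of Lemma 2 and Chebyshev's inequality give

$$\mathbb P(D_t\le B_t\sigma,\ D_{t+1}>B_{t+1}\sigma)\le C\exp(dB_t^2/2)\,B_{t+1}^{-2}\le C/B_{t+1}.$$

Also $\mathbb P(D_0>A\sigma)\le d/A^2$. Summing, we can fix $A$ so that $\mathbb P(D_T>B_T\sigma)\le\alpha$ for all $T$.

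For large $A$, the numbers $y_t=3dB_t^2$ satisfy $y_{t+1}=3d\exp(2y_t/3)\le\exp(y_t)$. Hence $\log^*B_T\le T+C$. It follows that $B_T\sigma\le\delta$ for $T\le\log^*(1/\epsilon)-C$.

**Upper bound on the horizon.** Write $H(z)=H_0(z^1,\dots,z^{n-1})$ and define

$$g(z)=\sigma^{-1}|z^1-H_0(z^2,\dots,z^n)|,\qquad e(z)=\min\{1/4,\ c_1\sigma\exp(g(z))\}\,\mathbf v .$$

Since $g\circ\Phi=0$, invariance gives $g=0$ $\nu$-almost everywhere. Thus $g(z_0+\sigma\zeta)\le(1+L)|\zeta|$ almost surely, and

$$\|e\|_{\nu_\sigma}^2\le c_1^2\sigma^2\,\mathbb E\exp\big(2(1+L)|\zeta|\big)\le\epsilon^2$$

for a suitable $c_1>0$ independent of $\epsilon$.

Put $g_t=g(\hat z_t)$, so that $\sigma g_{t+1}=|u_{t+1}|_{\mathbb T}$. If $\sigma|\xi_{t+1}|\le1/8$, then $|u_{t+1}|\le3/8$, and therefore

$$g_{t+1}\ge\min\{1/(4\sigma),\ c_1\exp(g_t)\}+\mathbf v\cdot\xi_{t+1}. \tag{12}$$

Now let $y_0=A$ and $y_{k+1}=\exp(y_k/2)$, and put $\beta=(1-\alpha)/4$. Take $A$ so large that $r/A\le\beta$ and

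$$y_k\ge A+k,\qquad y_k\ge4\exp^{\circ k}(1),\qquad c_1\exp(y)-y-1\ge\exp(y/2)\ \text{ for }y\ge A.$$

Let $t_0\ge1$ be the first time with $\mathbf v\cdot\xi_{t_0}\ge A$. Choose $T_0$ with $\mathbb P(t_0>T_0)\le\beta$, and set $k^*=\log^*(1/\sigma)$ and $T=T_0+k^*$. Since $t_0$ is a stopping time, the later noise is again independent and standard Gaussian. For small $\epsilon$, with probability at least $1-3\beta>\alpha$,

$$t_0\le T_0,\qquad|\xi_{t_0+k}|\le A+k\ \text{ for all }k\ge1,\qquad\sigma|\xi_t|\le1/8\ \text{ for all }t\le T.$$

On this event, $g_{t_0}\ge A$. Suppose that $c_1\exp(g_t)<1/(4\sigma)$ for all $t_0\le t<t_0+k^*$. Induction in (12) then gives $g_{t_0+k}\ge y_k$ for $k\le k^*$. In particular $g_{t_0+k^*}\ge4/\sigma$, which is impossible because $g\le1/(2\sigma)$.

Hence $e(\hat z_t)=\mathbf v/4$ for some $t<T$. Then $|u_{t+1}|_{\mathbb T}\ge1/8$, and (3) gives $D_T>\delta$. ∎

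## Appendix E. Proof of Theorem 5

For measurable $f\ge0$ on $\mathbb T^d$, define

$$Pf(z)=\mathbb E f\big(H(z)+e(z)+s(z)\xi_1,\ z^1,\dots,z^{n-1}\big),$$

$$Mf(z)=\sup_{\tau\ge0}\mathbb E f(z^1+\tau\xi_1,\ z^2,\dots,z^n).$$

We use the heat semigroup form of the Hardy–Littlewood maximal inequality [19, Chapter III]: the operator $\phi\mapsto\sup_{\tau\ge0}\mathbb E|\phi(\cdot+\tau\xi_1)|$ is bounded on $L^2(\mathbb T^r)$. By Fubini's theorem, $M$ is bounded on $L^2(\mathbb T^d)$ with the same constant $C_r$.

Suppose that $s=s(z)>0$, and write $e=e(z)$. For $y\in\mathbb R^r$ we have $|y-e|_2^2\ge\frac12|y|_2^2-|e|_2^2$. Together with $|e|_2\le Ks$, this gives

$$(2\pi s^2)^{-r/2}\exp\Big(-\frac{|y-e|_2^2}{2s^2}\Big)\le2^{r/2}\exp(K^2/2)\,(4\pi s^2)^{-r/2}\exp\Big(-\frac{|y|_2^2}{4s^2}\Big).$$

Consequently,

$$Pf(z)\le2^{r/2}\exp(K^2/2)\,Mf(\Phi(z)).$$

This inequality also holds where $s(z)=0$, since $e(z)=0$ there. The invariance of $\nu$ and the bounds on its density now give

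$$\|Pf\|_\nu\le\Lambda\|f\|_\nu,\qquad\Lambda=2^{r/2}\exp(K^2/2)\,C_r\sqrt{p_+/p_-}.$$

Since $\hat z_0\sim\nu$,

$$\mathbb E[s(\hat z_t)]=\int P^ts\,d\nu\le\|P^ts\|_\nu\le\Lambda^t\epsilon .$$

The perturbation $u_{t+1}=e(\hat z_t)+s(\hat z_t)\xi_{t+1}$ therefore satisfies $\mathbb E|u_{t+1}|\le(K+\sqrt r)\Lambda^t\epsilon$. Iterating the first inequality in (3), we obtain

$$\mathbb E[D_T]\le(K+\sqrt r)\,\epsilon\sum_{t=0}^{T-1}L^{T-1-t}\Lambda^t\le(K+\sqrt r)(L+\Lambda)^{T-1}\epsilon .\qquad ∎$$

## References

[1] J. Harlim, S. W. Jiang, S. Liang, and H. Yang. Machine learning for prediction with missing dynamics. *J. Comput. Phys.*, 428:109922, 2021. Theorem numbers refer to arXiv:1910.05861.

[2] T. Berry and S. Das. Limits of learning dynamical systems. arXiv:2409.13493, 2024.

[3] E. Habbershaw, J. Harlim, and S. Liang. Learning closure of dynamical systems with kernel ridge regression. arXiv:2610.02564, 2026.

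[4] M. Simchowitz, D. Pfrommer, and A. Jadbabaie. The pitfalls of imitation learning when actions are continuous. arXiv:2503.09722, 2025.

[5] A. Block, A. Jadbabaie, D. Pfrommer, M. Simchowitz, and R. Tedrake. Provable guarantees for generative behavior cloning: Bridging low-level stability and high-level behavior. arXiv:2307.14619, 2023.

[6] T. T. Zhang, D. Pfrommer, C. Pan, N. Matni, and M. Simchowitz. Action chunking and exploratory data collection yield exponential improvements in behavior cloning for continuous control. arXiv:2507.09061, 2025.

[7] D. J. Foster, A. Block, and D. Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. In *Advances in Neural Information Processing Systems*, 2024.

[8] E. Beyler and F. Bach. Convergence of deterministic and stochastic diffusion-model samplers: A simple analysis in Wasserstein distance. arXiv:2508.03210, 2025.

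[9] Y. Zhou. Small score and velocity estimation errors do not guarantee Wasserstein convergence in diffusion and flow matching. arXiv:2607.08757, 2026.

[10] N. V. Krylov. On stochastic equations with drift in $L_d$. *Ann. Probab.*, 49(5), 2021.

[11] R. Green, Z. S. Abdallah, and T. M. Silva Filho. Exposure bias as epistemic underidentification in recursive forecasting. arXiv:2606.12990, 2026.

[12] Q. Liu, L. Zanna, and J. Bruna. Towards infinitely long neural simulations: Self-refining neural surrogate models for dynamical systems. arXiv:2603.17750, 2026.

[13] A. P. Guillaumin and L. Zanna. Stochastic-deep learning parameterization of ocean momentum forcing. *J. Adv. Model. Earth Syst.*, 13(9), 2021.

[14] G. Crippa and C. De Lellis. Estimates and regularity results for the DiPerna–Lions flow. *J. Reine Angew. Math.*, 616:15–46, 2008.

[15] H. Wendland. *Scattered Data Approximation*. Cambridge University Press, 2005.

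[16] H. Furstenberg. Strict ergodicity and transformation of the torus. *Amer. J. Math.*, 83:573–601, 1961.

[17] H. Lee, J. Lu, and Y. Tan. Convergence for score-based generative modeling with polynomial complexity. arXiv:2206.06227, 2022.

[18] M. Brin and A. Katok. On local entropy. In *Geometric Dynamics*, Lecture Notes in Mathematics 1007, pages 30–38. Springer, 1983.

[19] E. M. Stein. *Topics in Harmonic Analysis Related to the Littlewood–Paley Theory*. Princeton University Press, 1970.
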